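# When is the doubling trick necessary in average reward Markov decision processes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic algorithms for average reward Markov decision processes freeze their policy over episodes, and it is commonly held that their regret would otherwise be linear. We show that this depends on the shape of the confidence region. `UCRL2` does not need episodes. When it recomputes its policy at every step, it keeps its original $\mathrm O(DS\sqrt{AT\log T})$ regret, and its regret is of order $\sqrt{T\log T}$ under every rule at least as eager as the doubling trick. If it only waits for a state to repeat before updating, its regret is $\mathrm O(\log T)$ on every communicating model with mean rewards below one, degenerate or not. This waiting condition cannot be dropped. `KLUCRL` does need episodes: when they last at most $m$ steps, its worst-case regret on four states is $\Omega(T/(m\log^2T))$, which is tight up to logarithms for the polynomially vanishing rules that push it above $\sqrt T$. The difference comes from a geometric property that we call the leak, which acts as a hidden discount factor.

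## 1. Introduction

Since `UCRL2` (Jaksch et al., 2010), algorithms based on Extended Value Iteration (`EVI`) have shared one design (Filippi et al., 2010; Fruit et al., 2020; Boone and Zhang, 2024). They compute an optimistic policy and keep it for an episode, usually until some visit count has doubled. Their analysis charges up to one diameter per episode, so episodes have to be few. The standard justification is a two-state example of Ortner (2010), where a learner that updates constantly keeps traveling between two equally good loops. A version of it appears as an exercise on `UCRL2` in Lattimore and Szepesvári (2020, Chapter 38).

Long episodes cause long stretches of sub-optimal play (Boone and Gaujal, 2023). To shorten them, Boone and Gaujal (2025) end an episode once a count has grown by a factor $1+f(t)$, with $f$ vanishing. Their minimax guarantee requires $f(t)=\Omega(t^{-1/2})$. For smaller $f$ they state a bound $\mathrm O(\log T\log\log T)$ on non-degenerate models whose transition support is essentially known. They ask whether the $\log\log T$ can be removed, expect degenerate models to require conditions on $f$, and conjecture that the support assumption cannot be lifted without reworking `EVI`. Behind these questions lies a more basic one: *how often may an optimistic algorithm change its policy?*

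**Contribution.** We answer it for `UCRL2` and `KLUCRL`, and the two answers are opposite. The minimax regret of `UCRL2` tolerates any update frequency. Its model dependent regret is $\mathrm O(\log T)$ for every $f$, even $f\equiv0$, with neither non-degeneracy nor support information (Theorem 4). For `KLUCRL`, the exponent in the condition $f(t)=\Omega(t^{-1/2})$ is sharp (Theorem 7). Thus the region usually regarded as the better one is the fragile one, and enlarging it slightly repairs it (Proposition 8).

**Earlier work.** Updates at every step are classical when all policies are irreducible, so that no travel is needed (Burnetas and Katehakis, 1997; Tewari and Bartlett, 2007). Beyond that case, Wei et al. (2020) and Hong et al. (2025) update at every step using an explicit discount factor, monotone value estimates and a known bound on the bias span. Zamir et al. (2026) combine discounting with the doubling trick. Boone (2025) attains the optimal logarithmic regret with a dedicated algorithm. Our subject is the classical algorithms themselves.

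Ross (1968) showed that a state reachable in one step from everywhere turns an average reward problem into a discounted one. Jaksch et al. (2010) used the fact that $\ell_1$-optimism sends mass to the best state to prove that `EVI` converges. Filippi et al. (2010) noted that KL-optimism often does not send such mass. We show that this difference decides whether episodes are needed.

## 2. Preliminaries

**General notations.** We write $\mathcal P(\mathcal S)$ for the probability distributions on $\mathcal S$, $e$ for the all-one vector, $(e_s)$ for the canonical basis and $qU:=\sum_sq(s)U(s)$. The Bernoulli divergence is $\mathrm{kl}$.

### 2.1 Markov decision processes in average reward

A model $M$ has a set $\mathcal S$ of $S\ge2$ states and at most $A$ actions per state. Playing the pair $z=(s,a)$ yields a reward in $[0,1]$ of mean $r(z)$ and a next state of law $p(z)$. The successive outcomes of each pair form an i.i.d. sequence. At time $t$, the state, pair and reward are $S_t,Z_t,R_t$. The number of plays of $z$ before time $t$ is $N_z(t)$, and $n_z(t):=\max\{1,N_z(t)\}$.

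All models are **communicating**: the diameter $D$, the largest optimal expected travel time between two distinct states, is finite. The optimal gain is $g^*$. The optimal bias $h^*$ is shifted so that $0\le h^*\le D$. The **Bellman gaps** and the **regret** are
$$\Delta^*(s,a):=g^*+h^*(s)-r(s,a)-p(s,a)h^*\ge0,\qquad \mathrm{Reg}(T):=\mathbf E\sum_{t=1}^T\Delta^*(Z_t).$$
The regret is within $D$ of $\mathbf E\sum_{t\le T}(g^*-R_t)$.

### 2.2 `EVI`-based algorithms

A confidence region is a product $\mathcal M=\prod_z\mathcal R_z\times\mathcal P_z$ of compact convex sets of **plausible** rewards and kernels. Set
$$\tilde r_z:=\max\mathcal R_z,\qquad c_z(U):=\min_{\tilde p\in\mathcal P_z}\tilde pU-\tilde r_z .$$
`EVI` computes the optimistic gain $g$ and bias $\tilde h$. In terms of $V:=\max(\tilde h)-\tilde h$, the equation it solves is
$$V(s)=g+\min_ac_{s,a}(V),\qquad \min V=0. \tag{1}$$
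It returns a **greedy** policy, meaning one that attains the minimum over $a$ in (1). As in Boone and Gaujal (2025), we take (1) to be solved exactly.

We use the following standard facts (Jaksch et al., 2010; Boone and Gaujal, 2025, Appendix B.1). If $\mathcal M$ contains a communicating model, then (1) has a solution, and $g\in[0,1]$ is at least the gain of any policy in any plausible model. If $M\in\mathcal M$, then $g\ge g^*$ and
$$V\in\mathcal U:=\{U\in\mathbf R^{\mathcal S}:\min U=0,\ \max U\le D\}.$$

Let $\hat r_z,\hat p_z$ be the empirical reward and kernel, chosen arbitrarily if $N_z=0$. For a fixed constant $\delta\in(0,1)$, `UCRL2` uses the rewards in $[0,1]$ and the kernels such that
$$|\tilde r-\hat r_z|\le b_z(t):=\sqrt{\frac{\ell_r(t)}{n_z(t)}},\qquad \tfrac12\|\tilde p-\hat p_z\|_1\le\lambda_z(t):=\min\left\{1,\sqrt{\frac{\ell_p(t)}{n_z(t)}}\right\}, \tag{2}$$
where $\ell_r(t):=\frac72\log\frac{2SAt}\delta$ and $\ell_p(t):=\frac72S\log\frac{2At}\delta$. Note that $4\le\ell_r\le\ell_p\le S\ell_r$.

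`KLUCRL`, in the version of Boone and Gaujal (2025) without prior information, uses
$$N_z(t)\,\mathrm{kl}(\hat r_z,\tilde r)\le\log(2et),\qquad N_z(t)\,\mathrm{KL}(\hat p_z\|\tilde p)\le S\log(2et). \tag{3}$$
The region at time $t$ is $\mathcal M(t)$. We write $c^t_z$ and $(g_t,V_t)$ for the associated objects, whether or not the algorithm computes them.

### 2.3 Episode rules

A rule is a sequence of stopping times $1=t_1<t_2<\cdots$. During episode $k$, that is for $t_k\le t<t_{k+1}$, the algorithm plays a greedy policy $\pi_k$ of $\mathcal M(t_k)$.

**Definition 1.** A rule is **admissible** if $N_{Z_t}(t)\le2n_{Z_t}(t_k)$ for all $k$ and all $t$ in episode $k$. Following Boone and Gaujal (2025), it is **weakly regenerative** if $S_{t_{k+1}}$ has always been visited during episode $k$.

Under an admissible rule, episode $k$ lasts at most $t_k+3S$ steps. The doubling trick has both properties. For every $f:\mathbf N\to[0,1]$, so does the Vanishing Multiplicative rule, which ends episode $k$ when
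$$N_z(t)>(1+f(t_k))\,n_z(t_k)\quad\text{for } z=(S_t,\pi_k(S_t)). \tag{VM}$$
With $f\equiv0$, its episodes last at most $2S$ steps. The **every-step rule** $t_k=k$ is admissible but not weakly regenerative.

## 3. The leak of a confidence region

### 3.1 Definition

**Definition 2 (Leak).** A set $\mathcal P_z\subseteq\mathcal P(\mathcal S)$ has **leak** $\lambda\in(0,1]$ if for every $\tilde p\in\mathcal P_z$ there is a vector $0\le q\le\tilde p$ of mass $1-\lambda$ with $q+\lambda\mathcal P(\mathcal S)\subseteq\mathcal P_z$. A region is **leaky** if each of its sets $\mathcal P_z$ has a leak $\lambda_z$.

The ball in (2) has leak $\lambda_z(t)$. Indeed, $\tilde p$ belongs to it if and only if $\min\{\tilde p,\hat p_z\}$ has mass at least $1-\lambda_z(t)$. For this ball we always choose $q\le\min\{\tilde p,\hat p_z\}$.

Consider a leaky region with solution $(g,V)$ and greedy policy $\pi$, and write $z_s:=(s,\pi(s))$. Let $Q(s)$ be the vector $q$ attached to a minimizer in $c_{z_s}(V)$. The free mass can be placed on a zero of $U$, so
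$$c_{z_s}(U)\le Q(s)U-\tilde r_{z_s}\quad\text{whenever }\min U=0,\quad\text{with equality for }U=V. \tag{4}$$
The matrix $Q$ describes a chain that is killed at $s$ with probability $\lambda_{z_s}$. Its expected **lifetime** is $\tau:=(I-Q)^{-1}e$.

### 3.2 The comparison lemma

**Lemma 3.** *Let $\mathcal M,\mathcal M'$ be leaky regions with solutions $(g,V)$ and $(g',V')$. Let $z_s,\lambda,\tau$ refer to $\mathcal M$. Set $u:=V'-V$ and $\xi(s):=c'_{z_s}(V')-c_{z_s}(V')$.*

1. *Every maximizer $s$ of $u$ satisfies $0\le\lambda_{z_s}u(s)\le g'-g+\xi(s)$.*
2. *If $\xi(s)\le\eta\lambda_{z_s}$ for all $s$, then $u\le(g'-g)\tau+\eta e$.*
3. *Assume that the regions differ only at the pair $z=(s_0,a)$. Then $u$ attains its maximum or its minimum at $s_0$. If $g'<g$, it attains its maximum there and $z$ is greedy for $\mathcal M$.*

*Proof.* By (1) and (4),
$$V'(s)\le g'+\xi(s)+c_{z_s}(V')\le g'+\xi(s)+c_{z_s}(V)+Q(s)u .$$
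Since $c_{z_s}(V)=V(s)-g$, this reads $(I-Q)u\le(g'-g)e+\xi$.

At a zero of $V$ we have $u\ge0$. At a maximizer $s$ we have $Q(s)u\le(1-\lambda_{z_s})u(s)$. This gives assertion 1. For assertion 2, multiply by the non-negative matrix $(I-Q)^{-1}$, which maps $(\lambda_{z_s})_s$ to $e$.

For assertion 3, assume $g'\le g$ by symmetry. If some maximizer $s$ has $z_s=z$, we are done. Otherwise $\xi$ vanishes at the maximizers, so assertion 1 forces $g'=g$ and $u\le0$. Exchanging the regions then shows that either $s_0$ minimizes $u$, or $u=0$. ∎

Taking $\mathcal M'=\mathcal M$ shows that a leaky region has a unique solution.

### 3.3 The two-loop example revisited

The following illustration is not used in the proofs. Take two states, each with a loop of reward $\frac12$, and let moves between them have reward $0$. Write $b_i,\lambda_i$ for the radii of loop $i$. If transitions are known, the learner leaves state 1 as soon as $b_2>b_1$, and so it travels constantly. The same can happen if it may pick an arbitrary gain optimal policy of the optimistic model.

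The greedy policy for (2) behaves differently. Suppose that $g=\frac12+b_2$ and $V(2)=0$. Staying gives $V(1)=(b_2-b_1)/\lambda_1$, while a well-sampled move gives $V(1)\approx\frac12$. As $b_1$ and $\lambda_1$ are proportional, the learner moves only when one count exceeds the other by a constant factor. The region implements a doubling trick of its own.

## 4. `UCRL2` does not need episodes

> **Theorem 4 (Main result).** *Run `UCRL2` on a communicating model $M$, and let $T\ge2$.*
>
> 1. *Any rule: under every admissible rule,* $\mathrm{Reg}(T)=\mathrm O\big(D\sqrt{(S+A)SAT\log T}\big)$.
> 2. *No episodes: under the every-step rule,* $\mathrm{Reg}(T)=\mathrm O\big(DS\sqrt{AT\log T}\big)$.
> 3. *Model dependent: if $\max_zr(z)<1$, there is a constant $C(M)$ such that* $\mathrm{Reg}(T)\le C(M)\log T$ *under every admissible, weakly regenerative rule.*

**Comment 1.** The constants in assertions 1 and 2 depend only on $\delta$. Assertion 2 is the rate that Jaksch et al. (2010) obtain with the doubling trick.

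**Comment 2.** Assertions 1 and 3 hold together for (VM) with any $f$. For the model dependent regret of `UCRL2`, this settles the three points raised by Boone and Gaujal (2025). There is no $\log\log T$, degenerate models need no condition on $f$, and no support information is used. The condition $\max r<1$ can be enforced by halving the rewards.

**Outline of the proof.** The usual analysis bounds the cost of an update by $D$. We bound it by the actual change of $V_t$, which Lemma 3 controls. Section 4.1 reduces the regret to this cost, and Sections 4.2 and 4.3 prove assertions 1 and 2. Assertion 3 is outlined in Section 4.4 and proved in Appendix A.

### 4.1 Reduction to the cost of updates

Let $\mathcal M^+(t)$ be the region built from the data available at time $t+1$ with the confidence levels $\ell_r(t),\ell_p(t)$. Its objects are $c_z^{t+}$ and $(g_t^+,V_t^+)$. Let $E_t$ be the event that, at time $t$, all pairs satisfy
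$$|\hat r_z-r(z)|\le0.9\,b_z\quad\text{and}\quad\tfrac12\|\hat p_z-p(z)\|_1\le\lambda_z.$$
Let $E_t^+\subseteq E_{t+1}$ be the same event for $\mathcal M^+(t)$.

**Lemma 5.** *Let $U\in\mathcal U$.*

- *(a) $E_t$ and $E_t^+$ each fail with probability at most $t^{-4}$.*
- *(b) On $E_t$, we have $c^t_z(U)\le p(z)U-r(z)\le c^t_z(U)+4D\lambda_z(t)$. The same holds for $c_z^{t+}$ on $E_t^+$.*
- *(c) For $z=Z_t$, we have $c_z^{t+}(U)\le c_z^t(U)+2D/N_z(t+1)$.*
- *(d) For all $z$, we have $0\le c_z^{t+}(U)-c_z^{t+1}(U)\le2D/t$.*

*Proof.* (a) Use Hoeffding's inequality and the bound $\mathbf P(\|\hat p-p\|_1\ge x)\le2^Se^{-nx^2/2}$ for $n$ samples (Weissman et al., 2003). A union bound over pairs and $n\le t$ gives $SAt\,(2e^{-1.62\ell_r(t)}+2^Se^{-2\ell_p(t)})\le t^{-4}$.

(b) The true model is plausible. Moreover $\tilde r_z-r(z)\le2\lambda_z$, and every plausible $\tilde p$ satisfies $|(\tilde p-p(z))U|\le2D\lambda_z$.

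(c) Let $N=N_z(t)$. If $(\tilde r,\tilde p)$ is plausible in $\mathcal M(t)$, then
$$\Big(\frac{N\tilde r+R_t}{N+1},\ \frac{N\tilde p+e_{S_{t+1}}}{N+1}\Big) \tag{5}$$
is plausible in $\mathcal M^+(t)$, because its distance to the empirical estimate has been multiplied by $N/(N+1)$.

(d) The radii grow, by a factor at most $1+1/t$. Contract a plausible point towards the empirical estimate by that factor. ∎

Assertions 1 and 2 are trivial if $T\le S^2A\log T$, so assume otherwise. Set $\widetilde V_t:=\mathbf 1(E_t)V_t$. For $t$ in episode $k$, (1) and Lemma 5(b) give
$$g^*-r(Z_t)\le\widetilde V_{t_k}(S_t)-p(Z_t)\widetilde V_{t_k}+4D\lambda_{Z_t}(t_k)+\mathbf 1(E_{t_k}^c).$$
We sum over $t\le T$ and take expectations. The last term contributes at most $\sum_t(t+3S)t^{-4}=\mathrm O(S)$. By admissibility and the Cauchy–Schwarz inequality,
$$\sum_{t\le T}\lambda_{Z_t}(t_k)\le\sum_{t\le T}\sqrt{\frac{2\ell_p(T)}{n_{Z_t}(t)}}=\mathrm O\big(S\sqrt{AT\log T}\big). \tag{6}$$
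The first two terms telescope in expectation within each episode. Hence
$$\mathrm{Reg}(T)\le\mathbf E[\Sigma_T]+\mathrm O\big(DS\sqrt{AT\log T}\big),\qquad\Sigma_T:=\sum_{k\ge2:\ t_k\le T}(\widetilde V_{t_k}-\widetilde V_{t_{k-1}})(S_{t_k}). \tag{7}$$

### 4.2 Arbitrary rules: proof of assertion 1

Since $\ell_p(t)/t$ is non-increasing, all leaks up to time $T$ are at least $\lambda_*:=\min\{1,\sqrt{\ell_p(T)/T}\}$. Let $m_t:=\max(\widetilde V_{t+1}-\widetilde V_t)\ge0$. Then $\Sigma_T\le\sum_{t<T}m_t$, whatever the rule. We claim that
$$\lambda_*m_t\le g_{t+1}-g_t+\frac{2D}{N_{Z_t}(t+1)}+2D\,\mathbf 1(E_t^c\cup E_{t+1}^c).$$
On $E_t\cap E_{t+1}$, this is Lemma 3(1) combined with Lemma 5(c,d). Otherwise it follows from $m_t\le D$ and $|g_{t+1}-g_t|\le1$.

The gains telescope, so $\lambda_*\mathbf E[\Sigma_T]\le\mathrm O(DSA\log T)$. Therefore $\mathbf E[\Sigma_T]\le\mathrm O(DA\sqrt{ST\log T})$, and (7) concludes. ∎

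### 4.3 Updating at every step: proof of assertion 2

Now $\Sigma_T=\sum_{t<T}(\widetilde V_{t+1}-\widetilde V_t)(S_{t+1})$. Failures of $E_t\cap E_t^+$ contribute $\mathrm O(D)$ in expectation. On $E_t\cap E_t^+$, we split the increment at $V_t^+$.

*The change of confidence level.* Lemma 3(1), applied in both directions with Lemma 5(d), gives $g_{t+1}-g_t^+\le2D/t$ and then $V_{t+1}-V_t^+\le2D/\sqrt t$. These terms sum to $\mathrm O(D\sqrt T)$.

*The new sample.* Fix a history up to time $t$ on which $E_t$ holds. Write $z=Z_t$, $\lambda=\lambda_z(t)$ and $u=V_t^+-V_t$. The difficulty is that $u$ depends on the outcome $(R_t,S_{t+1})$. Consider an outcome for which $E_t^+$ holds.

If $g_t^+\le g_t$, then Lemmas 3(1) and 5(c) give
$$\max u\le\frac{2D}{\lambda N_z(t+1)}\le2D\lambda.$$

If $g_t^+>g_t$, apply Lemma 3(3) with the regions exchanged. It shows that $u$ is minimal at $S_t$, so that $u(S_t)\le0$, and that $z$ is greedy for $\mathcal M^+(t)$. By Lemma 5(b),
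$$V_t^+(S_t)\ge g_t^+-r(z)+p(z)V_t^+-4D\lambda,\qquad V_t(S_t)\le g_t-r(z)+p(z)V_t .$$
Subtracting, the vector $v:=u-u(S_t)e$ satisfies $p(z)v\le4D\lambda$. Also $v\ge0$ and $v\ge u$.

The regions produced by two different outcomes differ only at $z$. By Lemma 3(3), the vectors $v$ obtained in the second case are therefore totally ordered coordinate-wise. So their supremum $\bar v$, taken to be $0$ if there are none, also satisfies $p(z)\bar v\le4D\lambda$. As $\bar v$ does not depend on the outcome,
$$\mathbf E\big[\mathbf 1(E_t^+)\,u(S_{t+1})\mid\text{history},Z_t\big]\le2D\lambda+p(z)\bar v\le6D\lambda .$$
Conclude with (6) and (7). ∎

### 4.4 Logarithmic regret and the role of regeneration

A degenerate model may have several optimal recurrent classes, and the danger is repeated travel between them. Such travel requires $V_t$ to oscillate. We cut time into $\mathrm O(\log T)$ blocks on which the region moves little compared to its leak. Within a block, $V_t$ is nearly a monotone function of the scalar $g_t$.

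The gain $g_t$ can only drop substantially if the learner samples a state of short lifetime. From such a state an under-sampled pair is reachable, and weak regeneration ensures that it is played with constant probability. This happens $\mathrm O(\log T)$ times in expectation. Without regeneration, the conclusion fails.

**Proposition 6.** *There is a fixed three-state model, with deterministic transitions and deterministic rewards in $[0,0.9]$, on which `UCRL2` with the every-step rule and deterministic tie-breaking has $\limsup_T\mathrm{Reg}(T)/T^{1/3}>0$.*

The proof is in Appendix B.

## 5. `KLUCRL` needs episodes

> **Theorem 7.** *There is $c>0$ such that, for every large $T$, there is a model $M_T$ with four states, at most two actions per state, diameter at most $4$ and rewards in $\{0,1\}$, with the following property. If the episodes of `KLUCRL` that start by time $T$ last at most $m\le T/\log^3T$ steps, then*
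> $$\mathrm{Reg}(T;M_T)\ge\frac{c\,T}{m\log^2T}.$$

**Comment 3.** Under the every-step rule, the worst-case regret is thus linear up to logarithms. Under (VM) with $f(t)=t^{-\alpha}$ and $\alpha\in[\frac12,1]$, we may take $m=T^{1-\alpha}+12$, and the lower bound is $\Omega(T^\alpha/\log^2T)$. For fixed $S,A,D$, Boone and Gaujal (2025, Appendices B.4 and B.5) prove the upper bound $\mathrm O(\sqrt{T\log T}+\log(T)/f(T))$. The worst-case exponent is therefore exactly $\alpha$ for `KLUCRL`, while `UCRL2` retains its $\sqrt{T\log T}$ bound.

The proof, in Appendix C, uses two identical cycles with transitions of probability about $\log^2(T)/T$. These are frequent enough that KL-optimism spends its whole budget on them and sends no mass outside the cycle. They are also rare enough to leave long noiseless periods, during which the learner shuttles between the cycles. Adding a leak removes the problem.

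**Proposition 8.** *In `KLUCRL`, replace $\mathcal P_z$ by $(1-n_z^{-1/2})\mathcal P_z+n_z^{-1/2}\mathcal P(\mathcal S)$. Under the every-step rule, $\mathrm{Reg}(T)=\mathrm O(DS\sqrt{AT\log T}+DSA\log^3T)$.*

The proof is in Appendix D.

## 6. Beyond these guarantees

We have not tracked the constant in Theorem 4(3), and we make no claim on the regret of exploration of Boone and Gaujal. For every-step `UCRL2` on a fixed model, the worst exponent lies between $\frac13$ and $\frac12$, and we do not know its value. Bernstein-type regions, and `EVI` stopped at a coarse precision, are not covered.

## Appendix A. Model dependent guarantees: Proof of Theorem 4, assertion 3

**Notations.** A **class** $K$ is a recurrent class of a deterministic policy in $M$, seen as a set of pairs, with stationary law $\mu_K$. It is **optimal** if $\mu_K\Delta^*=0$. Let $\mathcal Z^{**}$ be the union of the optimal classes.

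Link two states when they lie in a common optimal class, and let $\sigma(s)$ be a fixed representative of the connected component of $s$. Pairs of $\mathcal Z^{**}$ have zero gap and never leave their component. The idea of contracting these components is from Boone and Maillard (2025), as is the following inequality. There is $H=H(M)$ such that every learner satisfies
$$\mathbf E\sum_{t\le T}\mathbf 1(Z_t\notin\mathcal Z^{**})\le H(\mathrm{Reg}(T)+1). \tag{8}$$
Indeed, for large $H'$, the reward $\mathbf 1(z\notin\mathcal Z^{**})-H'\Delta^*(z)$ has non-positive average on every class. Its optimal gain is thus non-positive, and its expected sum is at most the span of its optimal bias.

We use two small parameters $\theta,\eta>0$, fixed at the end. The constants $c,C>0$ depend on $M$, but not on $\theta$, $\eta$ or the rule. The notation $\mathrm O(\cdot)$ may also hide $\theta$ and $\eta$. Let $p_{\min}$ be the smallest positive transition probability. Set
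$$\gamma_t:=g_t-g^*,\qquad W_t:=V_t+h^*.$$
A subscript that is an episode number $k$ refers to time $t_k$ and to the policy $\pi_k$.

**(STEP 1)** *On $E_t$, dropping the index $t$, we have for all $z=(s,a)$*
$$W(s)-p(z)W\le\Delta^*(z)+\gamma,\qquad W(s)-p(z)W\ge\Delta^*(z)+\gamma-4D\lambda_z\ \text{ if $z$ is greedy}. \tag{9}$$
*Moreover,*
$$|W(s)-W(\sigma(s))|\le C\gamma,\qquad\gamma\ge c\lambda_z\ \text{ for } z\in\mathcal Z^{**},\qquad\gamma\tau(s)\le5D. \tag{10}$$

*Proof.* Equation (9) follows from (1) and Lemma 5(b).

On an optimal class $K$, the quantities $\gamma-W(s)+p(z)W$ are non-negative and have $\mu_K$-average $\gamma$. So $|W(s)-p(z)W|\le C\gamma$ on $K$. By irreducibility, $W$ varies by at most $C\gamma$ on $K$. Chaining classes gives the first bound in (10).

The true kernel is plausible together with the rewards $\tilde r\ge r$, so $g\ge\mu_K\tilde r$. For $z\in K$, this gives
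$$\gamma\ge\mu_K(z)\min\{1-r(z),\,b_z/10\}\ge c\lambda_z.$$

Finally, $Q(s)\le\hat p_{z_s}$ and $0\le h^*\le D$, so $p(z_s)h^*\ge Q(s)h^*-D\lambda_{z_s}$. Add the relations
$$h^*(s)\ge r(z_s)-g^*+p(z_s)h^*,\qquad V(s)=g-\tilde r_{z_s}+Q(s)V .$$
We obtain $W(s)-Q(s)W\ge\gamma-3D\lambda_{z_s}$. Multiplying by $(I-Q)^{-1}$ gives $\gamma\tau\le W+3De\le5De$. ∎

Call $z$ **raw** in episode $k$ if $\lambda_z(t_k)>\theta$. Call the episode **calm** if $E_{t_k}$ holds and no raw pair is reachable from $S_{t_k}$ under $\pi_k$ in $M$. Take $\theta\le p_{\min}/4$ small enough that $4D\theta<\mu_K\Delta^*$ for every non-optimal class $K$. Averaging (9) shows that, on $E_{t_k}$,
$$\text{if a class of $\pi_k$ has no raw pair, then it is optimal and }\gamma_k\le4D\theta. \tag{11}$$

**(STEP 2)** *In a calm episode $k$, we have $\gamma_k\le4D\theta$, and $\tau_k(s)\ge c/\gamma_k$ for every state $s$ visited in the episode. Over the episodes that start by time $T$, the number of raw plays and the expected number of non-calm episodes are $\mathrm O(\log T)$.*

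*Proof.* The bound on $\gamma_k$ is (11). On the states reachable in a calm episode, $Q$ uses only true transitions, and it gives each of them probability at least $p_{\min}-2\theta\ge p_{\min}/2$. So, from $s$, the killed chain reaches a class of $\pi_k$ with probability at least $(p_{\min}/2)^S$. This class is optimal by (11). The chain stays there until it is killed, which has probability at most $C\gamma_k$ per step by (10). This proves the bound on $\tau_k$.

By admissibility, a raw pair is only played while its count is at most $2\ell_p(T)/\theta^2$. This bounds the number of raw plays.

Suppose that a raw pair is reachable at the start of an episode. With conditional probability at least $p_{\min}^S$, the trajectory follows a fixed path to it with no repeated state. By weak regeneration, the episode cannot end before that pair is played. So the expected number of such episodes is $\mathrm O(\log T)$. The other non-calm episodes are handled by Lemma 5(a). ∎

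**(STEP 3)** *Time can be cut by stopping times into **blocks**, of which $\mathrm O(\log T)$ start by time $T$ in expectation, with the following property. If $t,t'$ lie in one block and $E_t\cap E_{t'}$ holds, then*
$$|c_z^{t'}(U)-c_z^t(U)|\le\eta\lambda_z(t)\quad\text{for all $z$ and all }U\in\mathcal U. \tag{12}$$

*Proof.* Fix a small $\varepsilon>0$ and let $I_i:=[(1+\varepsilon)^i,(1+\varepsilon)^{i+1})$. Let $X_z(n)$ be the centered sum of the first $n$ observations $(R,e_{S'})$ of the pair $z$. Start a new block in each of the following cases:

- the time $t$ enters a new interval $I_i$;
- some count $N_z$ enters a new interval $I_i$;
- some $N_z$ lies in $I_i$, and $X_z(N_z)$ has moved by more than $\varepsilon(1+\varepsilon)^{i/2}$ in Euclidean norm since the last cut caused by $z$.

The increments of the martingale $X_z$ within $I_i$ have total variance at most $2\varepsilon(1+\varepsilon)^i$. By orthogonality of increments between stopping times, the expected number of cuts of the third kind is at most $2/\varepsilon$ for each $(z,i)$. Only $\mathrm O(\log T)$ values of $i$ occur by time $T$.

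Within a block, the radii vary by a factor at most $1+C\varepsilon$, and a zero count stays zero. For counts $1\le n\le n'$ at the two times,
$$\Big\|\frac{X_z(n')}{n'}-\frac{X_z(n)}n\Big\|\le\frac{2\varepsilon}{\sqrt n}+\varepsilon\Big\|\frac{X_z(n)}n\Big\|\le C\varepsilon\lambda_z(t),$$
where we used the good events and $\lambda_z\ge n_z^{-1/2}$. The minimizing kernel moves mass $\lambda_z$ from the largest values of $U$ to a zero, so
$$c_z(U)=\int_0^D\big(\hat p_z(U>x)-\lambda_z\big)_+\,\mathrm dx-\min\{1,\hat r_z+b_z\}.$$
Hence (12) holds when $\varepsilon$ is small enough. ∎

A **run** is a maximal sequence of consecutive calm episodes that start in the same block. For any two episodes $k,j$ of a run, in either order, Lemma 3(2) and (12) give
$$V_j\le V_k+(\gamma_j-\gamma_k)\tau_k+\eta e. \tag{13}$$

**(STEP 4)** *If $\eta$ is small and $k\le j$ belong to the same run, then $V_k\le V_j+C\eta e$.*

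*Proof.* Let $i$ maximize $\gamma$ over the episodes of the run up to $j$. For $i\le j'\le j$, let $\nu(j')$ be the number of distinct states visited in episodes $i,\dots,j'-1$. We show by induction on $j'$ that
$$\gamma_{j'}\ge(1-C_1\eta\,\nu(j'))\,\gamma_i, \tag{14}$$
where $C_1:=2/c$ and $c$ is the constant of Step 2.

This is clear if $\gamma_{j'}=\gamma_i$, so assume $\gamma_{j'}<\gamma_i$. Let $s$ maximize $V_{j'}-V_i$. By Lemma 3(1), $V_{j'}(s)\ge V_i(s)$ and $\xi(s)>0$. The region of a pair that is not played can only grow, which would give $\xi(s)\le0$. So $s$ was visited in one of the episodes $i,\dots,j'-1$.

Let $l$ be the first such episode, so that $\nu(l)<\nu(j')$. Applying (13) twice and using $\gamma_l\le\gamma_i$,
$$V_l(s)-\eta\ \le\ V_i(s)\ \le\ V_{j'}(s)\ \le\ V_l(s)+(\gamma_{j'}-\gamma_l)\tau_l(s)+\eta .$$
Since $\tau_l(s)\ge c/\gamma_l$, we get $\gamma_l-\gamma_{j'}\le C_1\eta\gamma_i$. Together with (14) for $l$, this proves (14) for $j'$.

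As $\nu\le S$, we conclude that $\gamma_k\le\gamma_i\le(1+C\eta)\gamma_j$ for small $\eta$. Then (13) and (10) give
$$V_k\le V_j+C\eta\gamma_j\tau_j+\eta e\le V_j+(5CD+1)\eta e. \qquad∎$$

**(STEP 5)** *We have $\mathrm{Reg}(T)=\mathrm O(\log T)$.*

*Proof.* We construct vectors $\Phi_k$, determined at time $t_k$ and bounded by $C$, such that for $t$ in episode $k$,
$$\Delta^*(Z_t)\le\Phi_k(S_t)-p(Z_t)\Phi_k+C(\eta+\theta)\,\mathbf 1(Z_t\notin\mathcal Z^{**})+C\,\mathbf 1(Z_t\text{ is raw or }E_{t_k}\text{ fails}). \tag{15}$$

*If $E_{t_k}$ fails,* take $\Phi_k=0$.

*If $E_{t_k}$ holds but $k$ is not calm,* consider the reward $\Delta^*-C\,\mathbf 1(\text{raw})$. By (11), for large $C$ it has non-positive average on every class of $\pi_k$. Let $\Phi_k$ be its bias under $\pi_k$ in $M$. The Poisson equation gives (15). There are finitely many policies and sets of raw pairs, so $\Phi_k$ is bounded.

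*If $k$ is calm,* let $\bar V_k$ be the coordinate-wise maximum of $V_i$ over the episodes $i\le k$ of its run, and set
$$\Phi_k(s):=(\bar V_k+h^*)(\sigma(s)).$$
By Steps 1, 2 and 4, $\|\Phi_k-W_k\|_\infty\le C(\eta+\theta)$. For $Z_t\notin\mathcal Z^{**}$, (15) then follows from (9). For $Z_t\in\mathcal Z^{**}$, both $\Delta^*(Z_t)$ and $\Phi_k(S_t)-p(Z_t)\Phi_k$ are zero.

Along a run, $\Phi_k$ is coordinate-wise non-decreasing and bounded. So $\sum_k\|\Phi_k-\Phi_{k-1}\|_\infty$ is at most $C$ times the number of runs and non-calm episodes. The number of runs is at most the number of blocks plus the number of non-calm episodes. By Steps 2 and 3, the sum over episodes starting by time $T$ has expectation $\mathrm O(\log T)$.

Sum (15) over $t\le T$, take expectations, telescope within episodes and use (8):
$$\mathrm{Reg}(T)\le\mathrm O(\log T)+C(\eta+\theta)H\,(\mathrm{Reg}(T)+1).$$
Choose $\eta$ and $\theta$ so that $C(\eta+\theta)H\le\frac12$. ∎

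## Appendix B. The need for regeneration: Proof of Proposition 6

The model has states $0,1,2$ and five pairs.

| Pair | stay | go | forward | back | exit |
|---|---|---|---|---|---|
| Transition | $0\to0$ | $0\to1$ | $1\to2$ | $2\to1$ | $2\to0$ |
| Reward | $0.5$ | $0$ | $0.9$ | $0$ | $0.4$ |

We have $g^*=\frac12$, and the gaps of go and back are $0.2$ and $0.1$. The trajectory is deterministic and all good events hold. A pair $z$ leading to $s'$ has $c_z(V)=(1-\lambda_z)V(s')-\tilde r_z$.

Suppose for contradiction that $\mathrm{Reg}(t)=\mathrm o(t^{1/3})$. Then every pair other than stay has $\mathrm o(t^{1/3})$ visits by time $t$.

**(STEP 1)** *We have $g_t=\frac12+\mathrm O(\sqrt{\log(t)/t})$.*

*Proof.* We always have $g_t\ge\frac12$. When stay is played, $g_t\le\frac12+4D\lambda_{\rm stay}(t)$ by Lemma 5(b). In this model a sample can only shrink the region, so $g_{t+1}\le g_t+2D/t$ as in Section 4.3. The last play of stay occurred $\mathrm o(t^{1/3})$ steps before $t$, and the claim follows. ∎

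**(STEP 2)** *The pair back is played finitely often, and this is contradictory.*

*Proof.* Let $t$ be large, and abbreviate forward and back by $\rm f$ and $\rm b$. Equation (1) at state 1 gives $V(2)\ge0.9-g\ge0.39$. The action exit gives $V(2)\le g-0.4+V(0)$, so $V(0)>0$. Hence $V(1)=0$, and
$$(1-\lambda_{\rm f})V(2)=\tilde r_{\rm f}-g>0,\qquad0.39\le V(2)\le g-\tilde r_{\rm b}. \tag{16}$$
The last inequality is an equality if back is greedy. Therefore
$$\Psi_t:=(1-\lambda_{\rm f})(g-\tilde r_{\rm b})+g-\tilde r_{\rm f}$$
is non-negative, and it is zero if back is greedy.

Suppose that forward is played at time $t$. By (16), $\lambda_{\rm f}<1$, so $\lambda_{\rm f}$ drops by at least $c\sqrt{\log t}\,N_{\rm f}^{-3/2}-1/t$. Since $N_{\rm f}=\mathrm o(t^{1/3})$, this is of larger order than $\sqrt{\log(t)/t}$. Meanwhile $\tilde r_{\rm f}$ and $\tilde r_{\rm b}$ rise by at most $\mathrm O(1/t)$, and $g$ changes by $\mathrm O(\sqrt{\log(t)/t})$. So $\Psi_{t+1}>\Psi_t\ge0$, and back is not played at time $t+1$.

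State 2 is only entered through forward, so back is played finitely often. Then $\tilde r_{\rm b}$ eventually equals $1$, contradicting (16). ∎

## Appendix C. The lower bound for `KLUCRL`: Proof of Theorem 7

**The model.** Let $\varepsilon:=\log^2(T)/T$. There are two **sides** $i=1,2$, each with states $\mathsf H_i$ and $\mathsf L_i$.

- At $\mathsf H_i$, the only action has reward $1$. It loops with probability $3\varepsilon$ and otherwise leads to $\mathsf L_i$.
- At $\mathsf L_i$, the action *stay* has reward $0$. It loops with probability $\varepsilon$ and otherwise leads to $\mathsf H_i$.
- At $\mathsf L_i$, the action *switch* has reward $0$ and leads to $\mathsf L_{3-i}$.

We call the self-loops **rare transitions**. The diameter is at most $4$ for large $T$. A side with loop probabilities $x$ at $\mathsf H$ and $y$ at $\mathsf L$, and with reward $\rho$ at $\mathsf L$, has gain
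$$\Gamma(x,y,\rho)=\frac{1-y+(1-x)\rho}{2-x-y},\qquad\nabla\Gamma(0)=\big(\tfrac14,-\tfrac14,\tfrac12\big).$$
So $g^*=\Gamma(3\varepsilon,\varepsilon,0)\ge\frac12$, and by symmetry switch has gap $g^*$. It suffices to show that, with probability bounded below, there are $\Omega(1/(m\varepsilon))$ switches by time $T$.

**Notations.** All estimates are uniform as $T\to\infty$, and all times are at most $T$. Let $\beta:=4\log T$. For $t\ge T/500$, the kernel radius $\beta_t:=4\log(2et)$ satisfies $\beta_t\sim\beta$.

Let $n_i$ be the count of the pair at $\mathsf H_i$. It differs from the count of stay at $\mathsf L_i$ by at most one plus the number of rare transitions on that side.

Side $i$ is **mature** if each of its two random pairs has $n\ge T/500$ visits, with a number $k$ of rare transitions within $2\log^{5/4}T$ of $n$ times the loop probability. Then $k\asymp\log^2T\gg\beta$.

For a mature side, consider the plausible kernels supported on $\{\mathsf H_i,\mathsf L_i\}$. Let $x_i$ be the largest loop probability at $\mathsf H_i$, and $y_i$ the smallest at $\mathsf L_i$. Let $\rho_i=1-(2et)^{-1/n}$ be the optimistic reward of stay, where $n$ is its count. Set $G_i:=\Gamma(x_i,y_i,\rho_i)$.

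The roots of $n\,\mathrm{kl}(k/n,x)=\beta_t$ satisfy $|nx-k|\sim\sqrt{2k\beta}\asymp\log^{3/2}T$, and $\rho_i=\mathrm O(\log(T)/T)$. Therefore
$$G_i-g^*\sim\kappa\sqrt{\varepsilon\beta/n_i},\qquad\kappa:=\frac{\sqrt6+\sqrt2}4<1. \tag{17}$$

**(STEP 1)** *If $M_T\in\mathcal M(t)$ and side $i$ is mature, then $g_t\ge G_i$, with equality if stay is greedy at $\mathsf L_i$.*

*Proof.* The inequality is optimism. Assume that stay is greedy, and drop the index $i$. Let $\tilde p$ be a minimizing kernel in (1) for either random pair of the side. With $\phi(x):=x-1-\log x\ge0$,
$$\beta_t\ge n\,\mathrm{KL}(\hat p\|\tilde p)\ge\sum_{s\in\{\mathsf H,\mathsf L\}}n\hat p(s)\,\phi\Big(\frac{\tilde p(s)}{\hat p(s)}\Big).$$
Since $n\hat p(s)\gg\beta$, both ratios $\tilde p(s)/\hat p(s)$ tend to $1$. As $0\le V\le4$, equation (1) becomes
$$V(\mathsf H)=g-1+V(\mathsf L)+\mathrm o(1),\qquad V(\mathsf L)=g+V(\mathsf H)+\mathrm o(1).$$
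Hence $V(\mathsf L)-V(\mathsf H)\to\frac12$.

Suppose that $\tilde p$ charges a state $s'$ outside the side. Perturb it in the direction $e_{\mathsf H}-0.99\,e_{\mathsf L}-0.01\,e_{s'}$. The derivative of the divergence is $-0.01+\mathrm o(1)<0$. The derivative of $\tilde pV$ is at most $V(\mathsf H)-V(\mathsf L)+0.04<0$. This contradicts minimality.

So $\tilde p$ is supported on the side and maximizes the probability of $\mathsf H$. Then (1) is the Poisson equation of the side with parameters $(x_i,y_i,\rho_i)$, and $g_t=G_i$. ∎

Let $Y:=G_1-G_2$ and $d:=\varepsilon/T$. A **lap** is a passage $\mathsf L_i\to\mathsf H_i\to\mathsf L_i$ in two steps.

**(STEP 2)** *While both sides are mature, there are constants $C_0,C_1\ge1$ such that:*

- *every step changes $Y$ by at most $C_0/T$;*
- *a step without a rare transition changes $Y$ by at most $C_1d$;*
- *a lap on side 1 lowers $Y$ by at least $d/3$, and a lap on side 2 raises it by at least $d/3$.*

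*Proof.* View $F:=n\,\mathrm{kl}(k/n,x)$ as a function of real variables. Then
$$\partial_xF=\frac{nx-k}{x(1-x)},\qquad\partial_nF=\log\frac{1-k/n}{1-x}\sim x-\frac kn,\qquad\partial_kF\sim-\frac{x-k/n}x .$$
So both roots of $F=\beta_t$ satisfy
$$\frac{\partial x}{\partial n}\sim-\frac xn,\qquad\frac{\partial x}{\partial k}\sim\frac1n,\qquad\frac{\partial x}{\partial\beta_t}=\mathrm o(\varepsilon).$$
In one step, $\beta_t$ changes by $\mathrm O(1/T)$ and $\rho_i$ by $\mathrm O(\log(T)/T^2)=\mathrm o(d)$. The first two claims follow. A lap on side $i$ changes $G_i$ by
$$-\frac{3\varepsilon}{4n_i}+\frac{\varepsilon}{4n_i}+\mathrm o(d)\le-\frac d2+\mathrm o(d),$$
and it changes the other gain by $\mathrm o(d)$. ∎

Let $t_\star$ be the first time in $[T/10,T/2]$ at which both sides are mature, even with tolerance $\log^{5/4}T$ in place of $2\log^{5/4}T$, and $|Y|\le C_0/T$. Set $t_\star=\infty$ if there is none. This is a stopping time.

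**(STEP 3)** *With probability tending to one, either $t_\star<\infty$ or there are more than $T/\log T$ switches by time $T$.*

*Proof.* For a random pair with loop probability $x$, let $k_n$ count the rare transitions among its first $n$ samples. Kolmogorov's inequality, and Chernoff's bound with a union over $n$, show that with probability tending to one, all four pairs satisfy
$$|k_n-nx|\le\log^{5/4}T\quad\text{and}\quad n\,\mathrm{kl}(k_n/n,x)\le\beta/2\qquad\text{for all }n\le T.$$
Work on this event. It makes $M_T$ plausible from time $T/500$ on. Assume that there are at most $T/\log T$ switches, so that $n_1(t)+n_2(t)=t/2+\mathrm o(T)$.

*Both sides are mature from time $T/10$ on.* At that time, say, $n_1\ge T/40-\mathrm o(T)$. Let $t$ be the start of the episode containing the last earlier play of stay at $\mathsf L_1$. Since $m=\mathrm o(T)$, we have $n_1(t)\ge T/41$. By Step 1 and (17),
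$$g_t\le g^*+\sqrt{41\,\varepsilon\beta/T}.$$
Suppose that $n:=n_2(t)\le N:=T/400$, and set $x':=3\varepsilon+0.9\sqrt{3\varepsilon\beta/N}$. At $\mathsf H_2$,
$$n\,\mathrm{kl}\big(\tfrac{k_n}n,x'\big)=n\,\mathrm{kl}\big(\tfrac{k_n}n,3\varepsilon\big)+n\,\mathrm{kl}(3\varepsilon,x')+(k_n-3\varepsilon n)\log\frac{3\varepsilon(1-x')}{x'(1-3\varepsilon)} .$$
The three terms are at most $\beta/2$, $(0.405+\mathrm o(1))\beta$ and $\mathrm O(\log^{3/4}T)$ respectively. So $x'$ is plausible, and
$$g_t\ge\Gamma(x',\varepsilon,0)\ge g^*+7\sqrt{\varepsilon\beta/T},$$
a contradiction. Hence $n_2(t)>T/400$, and both sides are mature from then on.

*The sides tie.* Suppose that $Y>0$ throughout $[T/10,T/2]$. By Step 1, stay is never greedy at $\mathsf L_2$ in this period. At its end, $n_2\le T/20+\mathrm o(T)$ and so $n_1\ge T/5-\mathrm o(T)$. Then (17) gives $Y<0$, a contradiction. The case $Y<0$ is symmetric. So $Y$ vanishes or changes sign, and $t_\star<\infty$ by Step 2. ∎

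**(STEP 4)** *Given the history up to $t_\star<\infty$, with probability bounded below there are $\Omega(1/(m\varepsilon))$ further switches before time $T$.*

*Proof.* Let $J:=\lfloor12C_0/\varepsilon\rfloor=\mathrm o(T)$. With conditional probability at least $(1-3\varepsilon)^J\ge e^{-48C_0}$, the next $J$ steps contain no rare transition. Work on this event.

Both sides remain mature during this window. The true model remains plausible, because
$$n\,\mathrm{kl}(k/n,x)\le\frac{(k-nx)^2}{nx(1-x)}=\mathrm O(\sqrt{\log T}).$$
Let $X$ be the number of switches in the window. Apart from two steps at most, the window consists of these switches and of at most $X+1$ stretches of consecutive laps on one side.

Call a lap **productive** if it starts at a time $t\ge t_\star+m$ with $|Y_t|>2C_1md$. Consider a productive lap on side 1. Its policy was computed within the window, at most $m$ steps earlier, and at that time $Y\ge0$ by Step 1. Hence $Y_t\ge-C_1md$, which forces $Y_t>2C_1md$. The lap therefore lowers $|Y|$ by at least $d/3$. The same holds on side 2.

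Along a stretch, $Y$ moves in a fixed direction by at least $d/3$ per lap. So each stretch has $\mathrm O(m)$ unproductive laps. For some constant $C_2$, all but $C_2(X+1)m$ steps of the window thus belong to productive laps, and
$$0\le|Y_{t_\star+J}|\le\frac{C_0}T+C_1C_2(X+1)md-\big(J-C_2(X+1)m\big)\frac d6 .$$
Since $Jd/6\sim2C_0/T$, this gives $(X+1)m=\Omega(1/\varepsilon)$. Finally $1/(m\varepsilon)\ge\log T\to\infty$, so $X=\Omega(1/(m\varepsilon))$. ∎

As $T/\log T\ge1/(m\varepsilon)$, Steps 3 and 4 prove Theorem 7.

## Appendix D. Adding a leak to `KLUCRL`: Proof of Proposition 8

The enlarged region contains the original one and has leak $\lambda_z=n_z^{-1/2}$. For $U\in\mathcal U$,
$$c_z(U)=(1-\lambda_z)\min_{\tilde p\in\mathcal P_z}\tilde pU-\tilde r_z .$$
Let $E_t$ and $E_t^+$ now be the events that $M$ satisfies (3) at level $t$, with the data of times $t$ and $t+1$ respectively. The four parts of Lemma 5 have the following analogues.

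(a) These events fail with probability $\mathrm O(SA\log^2(2t)/t)$. For kernels, Jonsson et al. (2020, Proposition 1) show that with probability at least $1-1/t$, for all $n$,
$$n\,\mathrm{KL}(\hat p_n\|p)\le\log t+(S-1)\log\Big(e\Big(1+\frac n{S-1}\Big)\Big).$$
For rewards and $t\ge2$, Garivier and Cappé (2011) give $\mathbf P(\exists n\le t:n\,\mathrm{kl}(\hat r_n,r)>x)\le2e\lceil x\log t\rceil e^{-x}$.

(b) By Pinsker's inequality, the width $4D\lambda_z$ is replaced by $\mathrm O(D\sqrt{S\log(2et)/n_z})$.

(c) By joint convexity of the divergence, the point (5) satisfies (3) for the new data. Since $\lambda_z$ drops by at most $1/N_z(t+1)$, the bound holds with $3D$ in place of $2D$.

(d) The radii in (3) grow by a factor at most $1+1/t$. By convexity, the same contraction argument applies.

The every-step case of Section 4.1, and all of Section 4.3, use only these four properties and Lemma 3. In the case $g_t^+\le g_t$, the increment is now at most $3D/(\lambda_zN_z(t+1))\le3D/\sqrt{n_z}$, which is of the order of the width or smaller. The widths sum to $\mathrm O(DS\sqrt{AT\log T})$. Each failure of a good event costs $\mathrm O(D)$, for an expected total of $\mathrm O(DSA\log^3T)$. ∎
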